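# Sharp Frame Bounds for Randomly Initialized Convnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can an untrained convolutional layer attenuate or amplify a signal? For $J$ Gaussian filters of length $T$, Haider, Lostanlen, Ehler, and Balazs stated outer bounds on the expected frame bounds, in terms of $T$ chi-squared variables with $J$ degrees of freedom. We prove matching inner and outer bounds. They involve $2J$ degrees of freedom and an effective number of variables, which we determine up to a constant factor. The result holds for all $J\ge2$, all filter and signal lengths, and all independent real weights of bounded kurtosis. It also turns the logarithmic scaling law proposed by these authors into a theorem, with a corrected formula: if $(\log T)/J\to\gamma$, the condition number converges to the ratio of the two roots of $z-1-\log z=\gamma$.

## I. Introduction

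The first layer of a convnet for raw audio is a filterbank $\Phi$. It maps $x\in\mathbb R^N$ to its circular convolutions with $J\ge2$ filters $w_j\in\mathbb R^T$, where $2\le T\le N$. Its stability is measured by the optimal frame bounds
$$A=\min_{\|x\|=1}\|\Phi x\|^2,\qquad B=\max_{\|x\|=1}\|\Phi x\|^2,$$
and by the condition number $\kappa=B/A$.

For i.i.d. weights with law $\mathcal N(0,1/(JT))$, the main theorem of Haider et al. [1] states that
$$J^{-1}\mathbb E[Y_T^{\min}]\le\mathbb E[A]\le1\le\mathbb E[B]\le J^{-1}\mathbb E[Y_T^{\max}],\tag{1}$$
where $Y_T^{\min}$ and $Y_T^{\max}$ are the extremes of $T$ independent $\chi^2(J)$ variables. Since the inner bounds equal one, (1) cannot certify that instability occurs. Its proof also has a gap. The chi-squared variables are built from the eigenvectors of a Toeplitz matrix that depends on $x$, and are then held fixed while $x$ is optimized. These matrices commute when $N=T$, but not in general. We therefore make no use of (1).

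Sharp results are known for a single filter. When $N=T$, Davis and Mikosch [2] found the limit law of the maximum, and Barrera and Manrique-Mirón [3] that of the condition number. On the whole unit circle, the maximum was studied by Salem and Zygmund [4] and Halász [5]. The limit law of the minimum is due to Yakir and Zeitouni [6], and its universality to Cook and Nguyen [7].

For several filters, the closest work we know is that of Cerovecki, Characiejus, and Hörmann [8] on periodogram maxima of vector-valued series, which corresponds to $B$ with $N=T$. Extremes of chi-squared processes of fixed dimension are classical [9], including the transition from discrete to continuous time [10]. For convnets, [11] computes moments of the aliasing terms of strided layers, and [12] bounds the singular values of wide Gaussian layers by constants.

The limit laws above are finer than our estimates in the cases they cover. Our aim is a single estimate for both frame bounds, uniform in $J$, $T$, $N$, and the law of the weights. We show that $A$ and $B$ behave like the extremes of
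$$M_A=\min\Big\{N,\;T^{\frac{2J}{2J-1}}\sqrt{\min(J,\log T)}\Big\},\qquad M_B=\min\Big\{N,\;T\sqrt{\log T}\Big\}\tag{2}$$
independent variables with law $\chi^2(2J)/(2J)$, respectively. The general tools are known: Lindeberg's method with a soft maximum [13], Rice's count of level crossings [14], and the second moment method. The difficulty is to lose only a constant factor in (2) while $J$ and $N$ range freely.

Section II reduces the problem to Gaussian weights and collects large deviation estimates. Section III proves the main theorem, shows that it strictly improves (1) for long filters, and derives the scaling law of $\kappa$. The more technical proofs are in the appendix.

## II. FIR Filterbank with Independent Random Weights

Fix $K\ge3$. By a *random filterbank* we mean one with $w_j[t]=\xi_{j,t}/\sqrt{JT}$, where the $\xi_{j,t}$ are independent real variables satisfying
$$\mathbb E[\xi_{j,t}]=0,\qquad\mathbb E[\xi_{j,t}^2]=1,\qquad\mathbb E[\xi_{j,t}^4]\le K.$$
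This covers Gaussian, uniform, truncated normal, and random-sign initializations. Unless stated otherwise, the constants in $\lesssim$, $\asymp$, $O(\cdot)$, and "$T$ large" depend only on $K$. We write $\ell=\log T$.

With $\tau_t=t-(T-1)/2$, define
$$X_j(\theta)=\frac1{\sqrt T}\sum_{t=0}^{T-1}\xi_{j,t}e^{i\tau_t\theta},\qquad S(\theta)=\frac1J\sum_{j=1}^J|X_j(\theta)|^2.$$
The discrete Fourier transform diagonalizes $\Phi^\top\Phi$, and $S$ is even. Hence $A$ and $B$ are the extremes of $S$ on $\Omega=\frac{2\pi}N\mathbb Z\cap[0,\pi]$. The average of $S$ over all $N$ frequencies is $\|w\|^2=\sum_j\|w_j\|^2$, and
$$A\le\|w\|^2\le B,\qquad\mathbb E\|w\|^2=1,\qquad\mathbb V[\|w\|^2]\le K/(JT).\tag{3}$$

Let $\rho(\theta)=T^{-1}\sum_t\cos(\tau_t\theta)=\sin(T\theta/2)/(T\sin(\theta/2))$. The processes $\operatorname{Re}X_j$ and $\operatorname{Im}X_j$ are uncorrelated, with respective covariances
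$$\tfrac12\big(\rho(\theta-\theta')\pm\rho(\theta+\theta')\big).\tag{4}$$
For $\theta,\theta'\in[\pi/4,3\pi/4]$, the second term is $O(1/T)$. For $|\theta|\le\pi$ and $s=T|\theta|$, we have
$$|\rho(\theta)|\le\min(1,\pi/s),\qquad1-\rho(\theta)^2\gtrsim\min(1,s^2).\tag{5}$$
The second bound follows from the first if $s\ge2\pi$. Otherwise, keep the terms with $|t-t'|\le T/2$ in $1-\rho^2=T^{-2}\sum_{t,t'}(1-\cos((t-t')\theta))$.

We will also use that, for $h,\lambda>0$,
$$\sum_{s\in h\mathbb Z}\frac{\min(1,s^{-2})}{1+\lambda^2\min(1,s^2)}\le\sum_{s\in h\mathbb Z}\frac1{1+\lambda^2s^2}\le1+\frac\pi{h\lambda}.\tag{6}$$

### A. Reduction to Gaussian weights

Set $n=N/\lceil NT^{-9/8}\rceil$ and $\Omega'=\frac{2\pi}n\mathbb Z\cap[0,\pi]$. Then $\Omega'\subset\Omega$ and $n\asymp\min(N,T^{9/8})$. Let $S^g$ be the version of $S$ with standard Gaussian $\xi_{j,t}$, and let $\operatorname{ext}$ denote either $\min$ or $\max$.

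**Proposition II.1.** *For every $z\in\mathbb R$,*
$$\mathbb E|\operatorname{ext}_\Omega S-z|\le\mathbb E|\operatorname{ext}_{\Omega'}S^g-z|+O(J^{-1/2}T^{-1/10}).$$

The factor $J^{-1/2}$ is what allows $J$ to be arbitrarily large compared to $T$. We need a crude estimate in the manner of [4], proved in the appendix.

**Lemma II.2.** *We have $\mathbb E\|X_j\|_\infty^4\lesssim\ell^2$, also when one term of $X_j$ is deleted. Moreover, $\mathbb E\|S-1\|_\infty\lesssim\ell^{3/2}J^{-1/2}$.*

*Proof of Proposition II.1.* Each point of $\Omega$ is within $4\pi T^{-9/8}$ of $\Omega'$, and Bernstein's inequality gives $\|S'\|_\infty\le T\|S-1\|_\infty$. Replacing $\Omega$ by $\Omega'$ thus costs $O(T^{-1/8}\ell^{3/2}J^{-1/2})$. Next write $S=\|w\|^2+H$. By (3), replacing $\|w\|^2$ by $1$ costs $O((JT)^{-1/2})$, for either law of the weights.

For $\beta>0$, set
$$\Xi(H)=\Big[\Big(1-z\pm\beta^{-1}\log\sum_{\theta\in\Omega'}e^{\pm\beta H(\theta)}\Big)^2+\beta^{-2}\Big]^{1/2},$$
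with the upper sign for the maximum. This differs from $|1+\operatorname{ext}_{\Omega'}H-z|$ by $O(\ell/\beta)$. The $k$th derivative of the soft extremum in a direction $b$ is $(\pm\beta)^{k-1}$ times the $k$th cumulant of $b$ under the weights proportional to $e^{\pm\beta H}$. By the chain rule, the third derivative of $\Xi$ in direction $b$ is $O(\beta^2\|b\|_\infty^3)$.

Because the diagonal terms have been removed, $H$ is affine in each weight. Precisely, $H=H_0+\xi_{j,t}b$, where $(H_0,b)$ is independent of $\xi_{j,t}$ and
$$b(\theta)=\frac2{JT}\sum_{t'\ne t}\xi_{j,t'}\cos((t'-t)\theta).$$
Replace the weights by Gaussians one at a time. At each step, Lemma II.2 gives $\mathbb E\|b\|_\infty^3\lesssim J^{-3}T^{-3/2}\ell^{3/2}$, and the Taylor terms of order at most two in $\xi_{j,t}$ have equal expectations. The $JT$ steps therefore change $\mathbb E[\Xi]$ by $O(\beta^2J^{-2}T^{-1/2}\ell^{3/2})$. Take $\beta=J^{1/2}T^{1/6}$. ∎

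### B. Large deviations at one and two frequencies

Let $Z\sim\chi^2(2J)/(2J)$ and $I(z)=z-1-\log z$. The density of $Z$ is
$$f(z)=c_Jz^{-1}e^{-JI(z)},\qquad c_J=J^Je^{-J}/\Gamma(J)\asymp\sqrt J.$$
We treat the *lower side* ($z\le1$, $\operatorname{ext}=\min$) and the *upper side* ($z\ge1$, $\operatorname{ext}=\max$) together. Having chosen a side, let $D=JI$ on that side and $D=0$ on the other. For $y\ge0$, let $z(y)$ be the solution of $JI(z)=y$ on the chosen side, and put
$$\phi(y)=|z(y)-1|,\qquad\eta=\sqrt J\,\phi,\qquad\omega=\eta/\sqrt z,\qquad m(y)=\eta(y)e^y.$$
Differentiation gives
$$\phi'=\frac z{\sqrt J\eta},\qquad(\log\phi')'=-\frac1{\eta^2},\qquad|(\log z)'|=\frac1{\sqrt J\eta},\qquad0<(\log\eta)'\le\frac1y.\tag{7}$$
The last bound holds because $\phi$ is concave and $\phi(0)=0$.

For $z\ge1$ we have $(z-1)^2/(2z)\le I(z)\le(z-1)^2/z$. For $z\le1$ we have $(z-1)^2/2\le I(z)\le(z-1)^2/z$. Together with $z=e^{z-1-y/J}$, these give
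$$\begin{aligned}&\text{upper side:}&&y\le\omega^2\le2y,\\&\text{lower side:}&&\tfrac14\min(J,y)\le\eta^2\le2\min(J,y),\qquad z\asymp e^{-y/J}.\end{aligned}\tag{8}$$

Put $y_0=400$. On $(0,\infty)$, the variable $D(Z)$ has density $c_JJ^{-1/2}/m(y)$. Therefore
$$p(y):=\mathbb P[D(Z)\ge y]\asymp1/m(y)\qquad(y\ge y_0).\tag{9}$$

We call the upper side *regular* for every $J$, and the lower side regular if $J\ge400$. On a regular side, (8) gives $\eta\ge10$ on $[y_0,\infty)$ and $z(y_0)\asymp\eta(y_0)\asymp1$. By (7), for $y_0\le y\le v$,
$$\phi'(y)\le\phi'(v)e^{(v-y)/100},\qquad\phi'(v)\gtrsim J^{-1/2}e^{-v/100}.\tag{10}$$

The next two lemmas are proved in the appendix. The first converts tail bounds into an $L^1$ estimate.

**Lemma II.3.** *On a regular side, let $W$ be the extreme of finitely many positive random variables, one of which has the law of $Z$. Let $v\ge y_0$, and suppose that*
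$$\mathbb P[D(W)>y]\lesssim e^{(v-y)/2}\quad(y\ge v),\qquad\mathbb P[D(W)<y]\lesssim e^{(y-v)/2}\quad(y_0\le y\le v).$$
*Then $\mathbb E|W-z(v)|\lesssim\phi'(v)$. The hypotheses hold for the extreme of $\lceil m(v)\rceil$ independent copies of $Z$.*

The second measures how quickly two large deviations decorrelate, with a constant independent of $J$.

**Lemma II.4.** *Let $G,\tilde G\in\mathbb R^{2J}$ be standard Gaussian vectors. Suppose that the pairs $(G_i,\tilde G_i)$ are Gaussian and mutually independent, with correlations at most $r\le1$ in modulus. For $y\ge y_0$, let $\psi(G)$ be the indicator of $D(|G|^2/(2J))\ge y$. Then*
$$\operatorname{cov}\big(\psi(G),\psi(\tilde G)\big)\lesssim\frac{r^2\,p(y)}{1+(1-r^2)\,\omega(y)^2}.$$

## III. Frame Bounds as Order Statistics

### A. From frequency responses to chi-squared distributions

For real $M>0$, let $Z_M^{\min}$ and $Z_M^{\max}$ be the extremes of $\lceil M\rceil$ independent variables with law $\chi^2(2J)/(2J)$.

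**Theorem III.1.** *There is a constant $C$, depending only on $K$, such that every random filterbank with $J\ge2$ and $N\ge T\ge2$ satisfies*
$$\mathbb E\big[Z^{\min}_{CM_A}\big]\le\mathbb E[A]\le\mathbb E\big[Z^{\min}_{M_A/C}\big],\qquad\mathbb E\big[Z^{\max}_{M_B/C}\big]\le\mathbb E[B]\le\mathbb E\big[Z^{\max}_{CM_B}\big],$$
*where $M_A$ and $M_B$ are given by (2).*

Since the bounds are two-sided, the sample sizes in (2) are optimal up to the constant. They also show when the signal length stops mattering. For $B$ this happens at $N\asymp T\sqrt{\log T}$, whereas for $A$ with two filters it happens only at $N\asymp T^{4/3}$.

The theorem rests on three propositions. Write $(F,M)=(A,M_A)$ on the lower side and $(F,M)=(B,M_B)$ on the upper side.

**Proposition III.2.** *On a regular side and for $T$ large, there is $u\in[\ell/2,3\ell/2]$ such that*
$$m(u)\asymp M\qquad\text{and}\qquad\mathbb E|F-z(u)|\lesssim\phi'(u).$$

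**Proposition III.3.** *For fixed $J\ge2$ and $T$ large,*
$$\mathbb E[A]\asymp\delta:=\max\{N^{-1/J},\,T^{-2/(2J-1)}\}.$$
*Here the constants and the threshold on $T$ depend only on $K$ and $J$.*

**Proposition III.4.** *For fixed $J,T\ge2$, the infimum of $\mathbb E[A]$ over all $N\ge T$ and all admissible laws of the weights is positive.*

The last two are proved in the appendix.

*Proof of Proposition III.2.*

*Step 1: choice of $u$.* Set
$$\nu(y)=\frac{\min\{n,T\omega(y)\}}{m(y)}=\min\Big\{\frac n{\eta(y)},\frac T{\sqrt{z(y)}}\Big\}e^{-y}.$$
We have $\nu(y_0)\asymp T$, and by (7) the slope of $\log\nu$ on $[y_0,\infty)$ is within $1/20$ of $-1$. Thus $\nu(u)=1$ for a unique $u\ge y_0$, and $u\in[\ell/2,3\ell/2]$.

On the upper side, (8) gives $m(u)\asymp\min\{n,T\sqrt\ell\}\asymp M_B$. On the lower side, it gives $\eta(u)^2\asymp\min(J,\ell)$ and
$$\min\big\{ne^{-u}/\eta(u),\;Te^{-u(1-1/(2J))}\big\}\asymp1.$$
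Hence $m(u)\asymp\min\{n,\eta(u)T^{2J/(2J-1)}\}\asymp M_A$. On both sides the second entry of the minimum is $O(T^{9/8})$, which allowed us to replace $n$ by $N$.

*Step 2: normalization.* By (10), $J^{-1/2}T^{-1/10}\lesssim\phi'(u)$. By Proposition II.1, we may therefore take the weights Gaussian and work on $\Omega'$. With $d=\rho(2\theta)$, (4) gives
$$S(\theta)=\tfrac{1+d}2\,Q_1(\theta)+\tfrac{1-d}2\,Q_2(\theta),\qquad Q_1,Q_2\sim\chi^2(J)/J.\tag{11}$$
On $\mathcal I=[T^{-7/8},\pi-T^{-7/8}]$ we have $|d|\le2T^{-1/8}\le1/2$. There, let $G(\theta)\in\mathbb R^{2J}$ list the real and imaginary parts of the $X_j(\theta)$, each divided by its standard deviation. Its coordinates are independent processes. The variable
$$Z(\theta)=|G(\theta)|^2/(2J)=(Q_1+Q_2)/2$$
has the law of $Z$ for every $\theta\in\mathcal I$.

Chernoff's inequality and a union bound give $\mathbb E\max_{\Omega'\cap\mathcal I}|Q_i-1|\lesssim\ell/\sqrt J$. Consequently
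$$\mathbb E\max_{\theta\in\Omega'\cap\mathcal I}|S(\theta)-Z(\theta)|\lesssim T^{-1/8}\ell J^{-1/2}\lesssim\phi'(u).$$
Let $W$ be the extreme of the variables $Z(\theta)$ for $\theta\in\Omega'\cap\mathcal I$ together with $S(\theta)$ for $\theta\in\Omega'\setminus\mathcal I$. It suffices to verify the hypotheses of Lemma II.3 for $W$, with $v=u$.

*Step 3: upper tail of $D(W)$.* The set $\Omega'\setminus\mathcal I$ has $O(T^{1/4})$ points. By (11) and convexity, the moment generating function of $S(\theta)$ is at most that of $\chi^2(J)/J$. Chernoff's inequality gives $\mathbb P[D(S(\theta))>y]\le e^{-y/2}$ at each of these points.

On $\Omega'\cap\mathcal I$, the union bound gives probability $O(np(y))$. We obtain a second bound by counting crossings. Each coordinate of $G$ has the form $\langle\xi_j,a(\theta)/|a(\theta)|\rangle$, with $|a|\ge1/2$ and $|a'|\le T/2$. Thus $G'(\theta)$ is independent of $G(\theta)$ and has independent coordinates of variance at most $T^2$. Since $Z'=\langle G,G'\rangle/J$,
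$$\mathbb E\big[\,|Z'(\theta)|\;\big|\;G(\theta)\big]\le T\sqrt{2Z(\theta)/J}.$$
By the area formula, for almost every level $z=z(y)$, the expected number of solutions of $Z(\theta)=z$ in $\mathcal I$ is at most
$$\pi T\sqrt{2z/J}\,f(z)\lesssim Te^{-y}/\sqrt z.$$
If $D(Z(\theta))>y$ somewhere in $\mathcal I$, then either this level is crossed or the inequality holds at the left endpoint. The latter has probability $p(y)\lesssim e^{-y}$. Taking the better of the two bounds, we obtain for $y\ge u$
$$\mathbb P[D(W)>y]\lesssim\nu(y)+T^{1/4}e^{-y/2}\lesssim e^{(u-y)/2}.$$
Right-continuity extends this from almost every $y$ to every $y$.

*Step 4: lower tail of $D(W)$.* For $y_0\le y\le u$, let $R$ count the points $\theta\in\Omega'\cap[\pi/4,3\pi/4]$ with $D(Z(\theta))\ge y$. Then $\mathbb E[R]\asymp np(y)$.

For two distinct grid points in this interval, $s=T|\theta-\theta'|$ is at least $T^{-1/8}$. By (4), corresponding coordinates of $G(\theta)$ and $G(\theta')$ have correlation $\rho(\theta-\theta')+O(1/T)$. By (5), the largest modulus $r$ of these correlations satisfies
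$$r^2\lesssim\min(1,s^{-2}),\qquad1-r^2\gtrsim\min(1,s^2).$$
Lemma II.4 and (6), with $h=2\pi T/n$, give $\mathbb V[R]\lesssim np(y)\big(1+n/(T\omega(y))\big)$. Hence
$$\mathbb P[D(W)<y]\le\mathbb P[R=0]\le\frac{\mathbb V[R]}{\mathbb E[R]^2}\lesssim\frac1{\nu(y)}\le e^{(y-u)/2}.\qquad∎$$

*Proof of Theorem III.1.* The four inequalities only become weaker as $C$ grows, so we may split the parameters into finitely many ranges.

Let $C_1$ bound the constants in the $L^1$ estimates of Proposition III.2 and of Lemma II.3 for independent copies. Put $L=6C_1$ and $J_0=\max(400,8L)$. Suppose first that $T$ is large, and consider the upper side, or the lower side with $J\ge J_0$. By (8), $\eta^2\ge2L$ on $[u-L,\infty)$. By (7), $\phi'$ stays within a factor $2$ of $\phi'(u)$ on $[u-L,u+L]$. It follows that
$$\begin{aligned}|z(u\pm L)-z(u)|&\ge3C_1\phi'(u),\\|\mathbb E[F]-z(u)|&\le C_1\phi'(u),\\\big|\mathbb E[Z^{\operatorname{ext}}_{m(u\pm L)}]-z(u\pm L)\big|&\le2C_1\phi'(u).\end{aligned}$$
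So $\mathbb E[F]$ lies between $\mathbb E[Z^{\operatorname{ext}}_{m(u-L)}]$ and $\mathbb E[Z^{\operatorname{ext}}_{m(u+L)}]$. Since $m(u\pm L)\asymp M$, the claim follows in this range.

Next, consider $A$ with $T$ large and $J<J_0$. Here $\mathbb P[Z\le z]\asymp z^J$ on $[0,1]$, so $\mathbb E[Z_M^{\min}]\asymp M^{-1/J}$ for $M\ge1$. As $M_A^{-1/J}\asymp\delta$, Proposition III.3 gives the claim for $C$ large. If $M_A/C<1$, the upper bound is simply $\mathbb E[A]\le1$.

Finally, let $T$ be bounded, so that $1\le M_A,M_B\lesssim1$. For $C$ large, the inner inequalities reduce to (3). By Lemma II.2, $|\mathbb E[F]-1|\le C_2/\sqrt J$ for a constant $C_2$. Choose $k$ such that the expected maximum of $k$ independent standard Gaussians exceeds $C_2$. By the central limit theorem and uniform integrability, $\sqrt J\,|\mathbb E[Z_k^{\operatorname{ext}}]-1|>C_2$ for all sufficiently large $J$. This gives the outer inequalities except for finitely many pairs $(J,T)$. For those pairs, $\mathbb E[Z_k^{\max}]\to\infty$ and $\mathbb E[Z_k^{\min}]\to0$ as $k\to\infty$, and Proposition III.4 completes the proof. ∎

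We can now compare with [1].

**Corollary III.5.** *For $T$ large, both outer inequalities in (1) hold strictly, for all $J\ge2$, all $N\ge T$, and all admissible weights.*

*Proof.* Lemma II.3 and the computations before it hold for every real $J\ge1$. Apply them with $J/2$ in place of $J$, assuming $J\ge800$ on the lower side. This replaces $\phi(v)$ by $\phi(2v)$. Since $10\le\eta(v)\lesssim v$, the sample size $T$ corresponds to some $v\sim\ell$. Hence
$$|J^{-1}\mathbb E[Y_T^{\operatorname{ext}}]-1|=\phi(2v)+O(\phi'(2v)).\tag{12}$$
For any constant $L$ and $T$ large, we have $2v\ge u+L$, and thus $\phi'(2v)\le\phi'(u)$. As in the preceding proof, $\phi(2v)\ge\phi(u)+L\phi'(u)/2$, provided that $J\ge8L$ on the lower side. For $L$ large enough, (12) therefore exceeds $|\mathbb E[F]-1|$. For the finitely many remaining values of $J$ on the lower side, $\mathbb E[Y_T^{\min}]\asymp T^{-2/J}=o(\delta)$. ∎

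The fourth moment in Theorem III.1 cannot be replaced by the third. Take $J=2$ and $N=T^2$. Let $\xi$ be symmetric of unit variance, with modulus $h=\ell\sqrt T$ with probability $h^{-3}$, and constant modulus otherwise. Then $\mathbb E|\xi|^3\le2$. With probability of order $T^{-1/2}\ell^{-3}$, the first filter has exactly one large entry. Conditionally on this, Lemma II.2 for random signs gives $\min|X_1|\ge\ell/2$ with probability at least $1/2$. Thus $\mathbb E[A]\gtrsim T^{-1/2}\ell^{-1}$, which is much larger than $\delta=T^{-2/3}$.

### B. Scaling law of the condition number

For $\gamma\ge0$, let $a_\gamma\le1\le b_\gamma$ be the roots of $z-1-\log z=\gamma$.

**Corollary III.6.** *Let $T\to\infty$, with $N\ge T$ arbitrary.*

1. *If $J$ is fixed, then $\mathbb E[A]\asymp\delta$ and $J\,\mathbb E[B]=\log M_B+(J-1)\log\log T+O(1)$, with constants depending also on $J$.*
2. *If $(\log T)/J\to\gamma<\infty$, then $A\to a_\gamma$ and $B\to b_\gamma$ in $L^1$. Hence $\kappa\to b_\gamma/a_\gamma$ in probability.*
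3. *If $(\log T)/J\to0$, then $1-\mathbb E[A]\sim\mathbb E[B]-1\sim\sqrt{2(\log T)/J}$.*
4. *If $(\log T)/J\to\infty$, then $\kappa\to\infty$ in probability.*

*Proof.* For fixed $J$, on the upper side, we have $z(u)\asymp\eta(u)\asymp\ell$ and $\phi'(u)\asymp1$. So $u=\log M_B-\log\ell+O(1)$ and $Jz(u)=u+J\log\ell+O(1)$. With Proposition III.3, this gives item 1.

On any regular side, Proposition III.2 and concavity give $\mathbb E|F-z(u)|\lesssim\phi(u)/\ell$. If $J\to\infty$, then $\log M\sim\ell$, and therefore $u\sim\ell$. Items 2 and 3 follow from $I(z(u))=u/J$ and from $I(z)\sim(z-1)^2/2$ near $1$. In item 4, we have $z(u)\to\infty$ and $B/z(u)\to1$ in probability on the upper side, while $A\le\|w\|^2$. ∎

Thus the condition number stays bounded in probability exactly when $J\gtrsim\log T$. The following table compares the outer bounds in (1), evaluated as in the proof of Corollary III.5, with the true values.

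| Regime | Quantity | Bound in (1) | True value |
|---|---|---|---|
| $J$ fixed | $\mathbb E[A]$ | $\asymp T^{-2/J}$ | $\asymp\max\{N^{-1/J},T^{-2/(2J-1)}\}$ |
| $J$ fixed | $\mathbb E[B]$ | $\sim2\ell/J$ | $\sim\ell/J$ |
| $\ell/J\to\gamma$ | limits of $\mathbb E[A]$, $\mathbb E[B]$ | $a_{2\gamma}$, $b_{2\gamma}$ | $a_\gamma$, $b_\gamma$ |
| $\ell/J\to0$ | $1-\mathbb E[A]$, $\mathbb E[B]-1$ | $\sim2\sqrt{\ell/J}$ | $\sim\sqrt{2\ell/J}$ |

For the choice $J=\log_2T$ simulated in [1], we have $\gamma=\log2$. The limits of $A$, $B$, and $\kappa$ are then approximately $0.232$, $2.678$, and $11.5$.

Haider et al. also conjectured that $\mathbb E[\kappa]\le\mathbb E[B]/\mathbb E[A]$. The next result, proved in the appendix, shows that this is false in general, and that the two sides have the same limit under the logarithmic scaling law.

**Proposition III.7.** *Let the weights be Gaussian. If $J=2$, then $\mathbb E[\kappa]=\infty$. If $T\to\infty$ and $(\log T)/J\to\gamma<\infty$, then $\mathbb E[\kappa]\to b_\gamma/a_\gamma$.*

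## IV. Conclusion

The expected frame bounds of a random filterbank are enclosed between expected extremes of $\chi^2(2J)/(2J)$ variables, with sample sizes that agree up to a constant factor. The law of the weights enters only through that factor. In particular, no independent initialization with zero mean, equal variances, and bounded kurtosis avoids ill-conditioning when $J=o(\log T)$.

We have not optimized the constant in Theorem III.1, and the one our proof gives is large. Finding its best value, and deciding whether (1) holds for every short filter length, remain open problems. Strided layers and the effect of training are outside our analysis.

## Appendix

*Proof of Lemma II.2.* By Bernstein's inequality, the supremum of the modulus of a trigonometric polynomial of degree at most $T$ is at most twice its maximum on a set $\Theta$ of $8T$ equispaced points. For independent signs $\epsilon_i$ and deterministic functions $a_i$, Hoeffding's inequality and a union bound give
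$$\mathbb E\max_{\theta\in\Theta}\Big|\sum_i\epsilon_ia_i(\theta)\Big|^4\lesssim\ell^2\Big(\sum_i\|a_i\|_\infty^2\Big)^2.$$
Symmetrizing in $t$ yields $\mathbb E\|X_j\|_\infty^4\lesssim\ell^2\,\mathbb E(T^{-1}\sum_t\xi_{j,t}^2)^2\le K\ell^2$, with or without a deleted term. Symmetrizing in $j$ then yields
$$\mathbb E\|S-1\|_\infty\lesssim J^{-1}\sqrt\ell\,\Big(\sum_j\mathbb E\|X_j\|_\infty^4\Big)^{1/2}\lesssim\ell^{3/2}J^{-1/2}.\qquad∎$$

*Proof of Lemma II.3.* Let $U=D(W)$, and let $Z$ denote the distinguished variable. If $U=0$, then $W$ lies between $Z$ and $1$. Therefore
$$\mathbb E|W-z(v)|\le\int_v^\infty\mathbb P[U>y]\,\phi'(y)\,dy+\int_0^v\mathbb P[U<y]\,\phi'(y)\,dy+\mathbb E\big[|Z-1|\mathbf 1_{U=0}\big].$$
The first integral is $O(\phi'(v))$ because $\phi'$ decreases. By (10), so is the part of the second integral over $[y_0,v]$. Since $\mathbb V[Z]=1/J$, the remaining terms are at most
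$$\phi(y_0)\,\mathbb P[U<y_0]+J^{-1/2}\,\mathbb P[U<y_0]^{1/2}\lesssim J^{-1/2}e^{-v/4}\lesssim\phi'(v).$$

For $k=\lceil m(v)\rceil$ independent copies, use (9) and the monotonicity of $\eta$. If $y\ge v$, then $\mathbb P[U>y]\le kp(y)\lesssim e^{v-y}$. If $y_0\le y\le v$, then $\mathbb P[U<y]=(1-p(y))^k\le1/(kp(y))\lesssim e^{y-v}$. ∎

*Proof of Lemma II.4.* Let $\psi_{\mathbf k}$ be the coefficients of $\psi$ in the orthonormal Hermite basis, and let $r_i$ be the correlations. The covariance equals
$$\sum_{\mathbf k\ne0}\psi_{\mathbf k}^2\prod_ir_i^{k_i}\le\Psi(r):=\sum_{\mathbf k\ne0}\psi_{\mathbf k}^2\,r^{|\mathbf k|}.$$
As $\psi$ is even, there are no terms with $|\mathbf k|=1$. Thus $\Psi(r)\le4r^2\Psi(1/2)$ for $r\le1/2$. It therefore suffices to take all correlations equal to $r$ and prove, with $\varepsilon=1-r^2$, that
$$\mathbb E[\psi(G)\psi(\tilde G)]\lesssim p(y)/(1+\varepsilon\omega^2).$$

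Write $Z=|G|^2/(2J)$, $\tilde Z=|\tilde G|^2/(2J)$, and $z=z(y)$. Set
$$\alpha=\frac{I'(z)}2=\frac{z-1}{2z},\qquad h=1-\alpha\varepsilon,\qquad\alpha'=\frac{\alpha r^2}h.$$
Since $\alpha<1/2$, we have $h>0$ and $h\ge r^2$, so $\alpha'$ lies between $0$ and $\alpha$. Also $\psi(\tilde G)\le e^{\alpha J(\tilde Z-z)}$, and a Gaussian integral gives $\mathbb E[e^{\alpha J\tilde Z}\mid G]=h^{-J}e^{\alpha'JZ}$. Hence
$$\mathbb E[\psi(G)\psi(\tilde G)]\le P\;\mathbb E\big[\psi(G)e^{\alpha'J(Z-z)}\big],\qquad P=h^{-J}e^{Jz(\alpha'-\alpha)}.$$
When $\psi(G)=1$, convexity of $I$ gives $\alpha'J(Z-z)\le\alpha J(Z-z)\le(D(Z)-y)/2$. Integrating against the density of $D(Z)$ shows that the last expectation is $O(p(y))$.

It remains to bound $P$. Using $-\log h\le(1-h)/h$, we find
$$\log P=J\Big(-\log h+\frac{h-1}h\cdot\frac{1+z}2\Big)\le-\frac{\varepsilon\omega^2}{4h}.$$
This suffices if $h\le e^2$. If $h>e^2$, then $z<1$ and $\log P\le J(1-\log h)\le-\frac J2\log h$. In that case $P\le h^{-1}e^{2-J}\lesssim1/(Jh)$, and $Jh\ge1+\varepsilon\omega^2/2$. ∎

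When $J$ is small, $A$ is smaller than the error in Proposition II.1. We then use the following comparison of Laplace transforms, whose error is relative.

**Lemma A.1.** *Let $V=\sum_t\xi_tv_t\in\mathbb R^k$, where $k\le4$, the $\xi_t$ are admissible weights, and there are at most $T$ deterministic vectors $v_t$, each with $|v_t|^2\le2/T$. Let $\Sigma$ be the covariance of $V$, and let $\Delta=\det(\mathrm{Id}+2\mu\Sigma)^{-1/2}$. For $1\le\mu\le T^{3/4}$,*
$$\mathbb E\,e^{-\mu|V|^2}=\Delta\,(1+O(\mu/T)),\qquad\sup_{\zeta\in\mathbb R^k}\mathbb E\,e^{-\mu|\zeta+V|^2}\lesssim\Delta.$$

*Proof.* Let $g\in\mathbb R^k$ be standard Gaussian, and put $s_t=\sqrt{2\mu}\langle g,v_t\rangle$. Then
$$\mathbb E\,e^{-\mu|\zeta+V|^2}=\mathbb E_g\big[e^{i\sqrt{2\mu}\langle g,\zeta\rangle}\,\Pi\big],\qquad\Pi=\prod_t\mathbb E_\xi\, e^{is_t\xi_t}.$$
Let $q=\sum_ts_t^2$ and $\sigma^2=4\mu|g|^2/T\ge\max_ts_t^2$. Note that $\mathbb E_g\,e^{-q/2}=\Delta$.

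For a small constant $c$, the event $\sigma>c$ requires $|g|^2\gtrsim T^{1/4}$. Its probability is $O(T^{-2})=O(\Delta\mu/T)$, because $\Delta\gtrsim\mu^{-2}$. On the event $\sigma\le c$, we expand
$$\log\mathbb E\,e^{is\xi_t}=-s^2/2-is^3\,\mathbb E[\xi_t^3]/6+O(s^4).$$
This gives $\Pi=e^{-q/2+\alpha+i\beta}$, with real $\alpha=O(\sigma^2q)$ and real $\beta=O(\sigma q)$. Hence $|\Pi|\le e^{-q/3}$. The phase enters the real part only through $\cos\beta=1+O(\beta^2)$, so
$$|\operatorname{Re}\Pi-e^{-q/2}|\lesssim\sigma^2(q+q^2)e^{-q/3}\lesssim\frac\mu T|g|^2e^{-q/4}.$$
Both claims follow from $\mathbb E_g[(1+|g|^2)e^{-q/4}]\le5\det(\mathrm{Id}+\mu\Sigma)^{-1/2}\le20\Delta$. ∎

*Proof of Proposition III.3.* In this proof, constants may depend on $J$. Write $X=(X_j)_j$, so that $|X|^2=JS$, and note that $1/\delta\le T^{2/3}$.

*Lower bound.* Let $1\le\mu\le T^{3/4}$. Split the time indices into two consecutive blocks of lengths $\lfloor T/2\rfloor$ and $\lceil T/2\rceil$. This gives $X=X^{(1)}+X^{(2)}$ with independent summands. Up to a phase and a factor of order one, each $X_j^{(i)}$ has the form of $X_j$ for a shorter filter. By (4) and (5), its covariance $\Sigma$ in $\mathbb R^2$ satisfies
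$$\det(\mathrm{Id}+2\mu\Sigma)\gtrsim\mu+\mu^2\min(1,T^2\sin^2\theta).$$
Lemma A.1, independence over $j$, and $J\ge2$ give
$$\sup_\zeta\mathbb E\,e^{-\mu|\zeta+X^{(i)}(\theta)|^2}\lesssim\Lambda(\theta):=\mu^{-J}+\frac{\mu^{-1}}{1+\mu T^2\sin^2\theta}.$$
The derivative of either block has expected norm $O(T)$. Conditioning on one block and applying the last bound to the other, we obtain
$$\mathbb E\,e^{-\mu|X|^2}\lesssim\Lambda,\qquad\mathbb E\big[|X'|\,e^{-\mu|X|^2}\big]\lesssim T\Lambda.$$

If $N\le T\sqrt\mu$, we bound $e^{-2\mu JA}$ by $\sum_\Omega e^{-\mu|X|^2}$. Otherwise, we bound it by
$$\sup_\theta e^{-2\mu|X|^2}\lesssim e^{-\mu|X(0)|^2}+\sqrt\mu\int_0^\pi|X'|\,e^{-\mu|X|^2}\,d\theta.$$
Summing or integrating $\Lambda$ gives, in both cases,
$$\mathbb E\,e^{-2\mu JA}\lesssim\mu^{-1}+\min(N,T\sqrt\mu)\,\mu^{-J}.$$
Take $\mu=L/\delta$ with a constant $L\ge1$, which is allowed for $T$ large. The right-hand side is then at most $2/L$. For $L$ large enough, the expectation is at most $e^{-1}$. Jensen's inequality gives $\mathbb E[A]\ge\delta/(2JL)$.

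*Upper bound.* For $1\le\mu\le1/\delta$, let $R_\mu$ be the average of $e^{-\mu|X(\theta)|^2}$ over $\Omega\cap[\pi/4,3\pi/4]$. Apply Lemma A.1 to $X_j(\theta)$ and to the pair $(X_j(\theta),X_j(\theta'))$. Dropping the $O(1/T)$ terms of (4) changes the determinants by a factor $1+O(\mu/T)$, since $\mathrm{Id}+2\mu\Sigma\succeq\mathrm{Id}$. With $\varrho=\frac\mu{1+\mu}\rho(\theta-\theta')$, we obtain
$$\begin{aligned}\mathbb E\,e^{-\mu|X(\theta)|^2}&=(1+\mu)^{-J}(1+O(\mu/T)),\\\mathbb E\,e^{-\mu|X(\theta)|^2-\mu|X(\theta')|^2}&=(1+\mu)^{-2J}(1-\varrho^2)^{-J}(1+O(\mu/T)).\end{aligned}$$
For $s=T|\theta-\theta'|$, (5) gives $1-\varrho^2\gtrsim\mu^{-1}+\min(1,s^2)$. Hence
$$(1-\varrho^2)^{-J}-1\le J\varrho^2(1-\varrho^2)^{-J}\lesssim\frac{\mu^J\min(1,s^{-2})}{1+\mu\min(1,s^2)}.$$
Averaging over pairs and using (6), we find
$$\frac{\mathbb V[R_\mu]}{\mathbb E[R_\mu]^2}\lesssim\frac{\mu^J}N+\frac{\mu^{J-1/2}}T+\frac\mu T\lesssim(\mu\delta)^{3/2}.$$

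Now let $1\le\mu\le1/(2\delta)$. By Chebyshev's inequality, $R_\mu\le2\mathbb E[R_\mu]$ and $R_{2\mu}\ge\mathbb E[R_{2\mu}]/2$, except with probability $O((\mu\delta)^{3/2})$. Since $R_{2\mu}\le e^{-\mu JA}R_\mu$, these two inequalities imply $A\le C_3/\mu$ for a constant $C_3\ge2$. Therefore
$$\mathbb P[A>z]\lesssim(\delta/z)^{3/2}\qquad(2C_3\delta\le z\le C_3).$$
Integration gives $\mathbb E\min(A,C_3)\lesssim\delta$. Finally, by (3),
$$\mathbb E(A-C_3)_+\le\mathbb E(\|w\|^2-2)_+\le\mathbb V[\|w\|^2]\lesssim1/T\le\delta.\qquad∎$$

*Proof of Proposition III.4.* We use the following theorem from [15]: covering $\{0,1\}^T$ by affine hyperplanes whose normal vectors have no zero coordinate requires at least $T/2+1$ hyperplanes.

We have $A\ge A_\infty:=\min_{\theta\in[0,\pi]}S(\theta)$, which is a continuous function of the weights. By the fourth moment bound, the admissible product laws form a weakly compact set, on which $\mathbb E\min(A_\infty,1)$ is continuous. So it suffices to find, for each law, one point of its support where $A_\infty>0$.

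Each weight has a positive value in its support, so choose the first filter with positive entries. Its polynomial has degree $T-1$, has real coefficients, and does not vanish at $1$. Hence $X_1$ has at most $T/2$ distinct zeros in $[0,\pi]$.

For each such zero $\theta$, choose $\alpha$ with $\cos(\tau_t\theta+\alpha)\ne0$ for all $t$. The equation $X_2(\theta)=0$ confines the second filter to the hyperplane $\sum_t\xi_{2,t}\cos(\tau_t\theta+\alpha)=0$. Selecting two support points for each $\xi_{2,t}$ gives a coordinatewise affine image of $\{0,1\}^T$. By [15], one of its vertices avoids all these hyperplanes. At that vertex $X_1$ and $X_2$ have no common zero, so $A_\infty>0$. ∎

*Proof of Proposition III.7.* Let $w^\perp$ be the array obtained by subtracting from each filter its mean. It is almost surely nonzero and independent of $S(0)$. By (3), $\kappa\ge\|w^\perp\|^2/S(0)$. For $J=2$, the variable $S(0)$ is standard exponential, so $\mathbb E[\kappa]=\infty$.

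In the second regime $J\to\infty$, so we may assume $J\ge32$. For $1\le|q|\le J/3$, convexity in (11) and Stirling's formula give
$$\mathbb E[S(\theta)^q]\le(2/J)^q\,\Gamma(J/2+q)/\Gamma(J/2)\le e^{O(J)}.$$
Also $\mathbb E[S'(\theta)^2]\lesssim T^2$. Put $k=J/8$ and apply the Cauchy–Schwarz inequality to
$$\sup_\theta S^{\pm k}\le S(0)^{\pm k}+k\int_0^\pi S^{\pm k-1}|S'|\,d\theta.$$
This yields $\mathbb E[B^k]+\mathbb E[A^{-k}]\le Te^{O(J)}$. Since $(\log T)/J$ is bounded, Jensen's inequality shows that $\mathbb E[B^4]$ and $\mathbb E[A^{-4}]$ are bounded, and hence so is $\mathbb E[\kappa^2]$. Thus $\kappa$ is uniformly integrable, and Corollary III.6 gives the limit of $\mathbb E[\kappa]$. ∎
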